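# SAFE SYSTEM IDENTIFICATION: DOMINATING LEAST SQUARES UNDER ARBITRARY FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the least squares estimate (LSE) of a nonlinear dynamical system can be provably improved from a single trajectory. We construct a robust estimate that, with high probability, is no worse than the LSE on the observed trajectory. This holds for every feature map, controller and horizon, with sub-Gaussian martingale noise of known variance and no stability or mixing assumption. On short trajectories the estimate attains the full James–Stein gain. Under an observable excitation condition it matches the best of any list of regularized estimates. For systems with at least three states and bounded features, a small modification has strictly lower expected error than the LSE at every parameter value. Stein's paradox therefore survives arbitrary feedback. We also determine what feedback costs. With $n$ states, $p\gtrsim n^2$ features and $T$ samples, the minimax regret against the best scalar shrinkage is $\min\{T/p,\,np\}$ up to logarithms, for Gaussian noise and well-conditioned data.

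## 1 INTRODUCTION

Models for control and forecasting are usually fitted to one recorded trajectory. The record is often short, and it is often produced by a controller that reacts to earlier measurements. The default estimator is the least squares estimate (LSE), and practitioners regularize it when data are scarce.

Anonymous (n.d.) gave this practice a min-max interpretation. Their *robust LSE* protects against errors in the empirical moment matrix and is equivalent to Schatten-norm regularization. In their experiments it beats the LSE on nonlinear models and in closed loop. Their theory covers stable linear systems with i.i.d. inputs, and shows that the robust LSE converges about as fast as the LSE. It leaves open whether robustification can be guaranteed to *reduce* the error, and how much of it to apply.

For regressors that are independent of the noise, the answer is classical. Some ridge penalty always lowers the expected error (Hoerl & Kennard, 1970), and with three or more parameters a data-driven shrinkage dominates the LSE (James & Stein, 1961). Both arguments condition on the regressors. Along a trajectory this is not possible, because the regressors are functions of the past noise. The conclusion can fail too: we give a closed loop in which the robust LSE is worse than the LSE for every positive radius.

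Our approach changes the min-max problem. We minimize the worst-case excess loss *relative to the LSE*, over an uncertainty set that contains the true parameter but typically excludes the LSE. We call the result the *safe LSE*. The contributions are as follows.

i. **Improvement on the observed trajectory.** With probability $1-\delta$, the safe LSE improves on the LSE by at least a nonnegative amount computed from the data, under any feedback and for any chosen quadratic loss (Theorem 1). Under an observable excitation condition, it also matches the best radius and Schatten exponent on a given grid, with leading constant one (Theorem 2).

ii. **Strict dominance in expectation.** An explicit modification has lower risk than the LSE at every parameter value and every sample size (Theorem 3). For the prediction loss, three states and one bounded feature, such as an intercept, suffice.

iii. **The price of feedback.** We prove a matching minimax lower bound (Theorem 4). In the worst case over feedback laws, the full James–Stein gain is attainable when $T\ll np^2$ and unattainable when $T\gtrsim np^2$.

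### FURTHER LITERATURE REVIEW

Non-asymptotic system identification mostly bounds the error of least squares or ridge regression (Abbasi-Yadkori et al., 2011; Simchowitz et al., 2018). Recent work sharpens these bounds (Zhou & Tu, 2026; Simpson et al., 2026) or extends them to ergodic nonlinear systems (Kachaiev et al., 2026). Such upper bounds do not rank two estimators on the same system. Shrinkage for vector autoregressions has been analyzed asymptotically (Hansen, 2016), and Rosenman & Hunter (2026) design adaptive experiments around Stein-type estimators. We know of no earlier finite-sample dominance result that allows arbitrary feedback.

Several ingredients come from earlier work. The geometric view of shrinkage is due to Stein (1956). High-probability comparison of two losses is studied for Gaussian means by Trippe et al. (2021), and min-max regret estimation by Eldar et al. (2004). Our validation constraints adapt the online debiasing of Deshpande et al. (2018). Lemma 2 is a version of Stein's original argument; see also Shinozaki (1984). The lower bound builds on the adversarial designs of Lai & Wei (1982) and Lattimore (2023).

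### NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $H\succeq0$, let $\langle X,Y\rangle_H=\operatorname{tr}(XHY^\top)$ and $\|X\|_H^2=\langle X,X\rangle_H$. An inner product without subscript has $H=I$. We put $a_+=\max\{a,0\}$ and $0/0=0$. The letter $C$ denotes a universal constant that may change between lines.

## 2 PROBLEM STATEMENT

We observe one trajectory of

$$x_{t+1}=\theta^\star z_t+w_t,\qquad z_t=\phi(x_t,u_t)\in\mathbb R^p,\qquad t=0,\dots,T-1. \tag{1}$$

The feature map $\phi$ is known and $\theta^\star\in\mathbb R^{n\times p}$ is unknown. The input $u_t$ may depend on the entire past. Taking $\phi(x,u)=u$ gives linear regression with adaptively chosen covariates, including bandits.

### 2.1 LEAST SQUARES ESTIMATE

Let

$$V=\sum_t z_tz_t^\top,\qquad S=\sum_t x_{t+1}z_t^\top,\qquad M=\sum_t w_tz_t^\top .$$

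The LSE $\bar\theta$ is the minimum-norm solution of $\bar\theta V=S$. Put

$$E=\bar\theta-\theta^\star,\qquad F=\|\bar\theta\|_V^2,\qquad \mathrm{RSS}=\sum_t|x_{t+1}-\bar\theta z_t|^2 .$$

The normal equations give

$$EV=M,\qquad \sum_t|w_t|^2=\mathrm{RSS}+\|E\|_V^2,\qquad \langle\bar\theta,E\rangle_V=\langle\theta^\star,M\rangle+\|E\|_V^2 . \tag{2}$$

The loss of an estimate $\theta$ is $\|\theta-\theta^\star\|_H^2$. The main cases are the *Frobenius loss* $H=I$ and the in-sample *prediction loss* $H=V$.

### 2.2 ROBUST LEAST SQUARES ESTIMATE

The robust LSE of Anonymous (n.d.), with radius $\epsilon$ and Schatten exponent $q$, minimizes

$$\sum_t|x_{t+1}-\theta z_t|^2+R(\theta),\qquad R(\theta)=T\epsilon\,\big\|[I,-\theta]^\top[I,-\theta]\big\|_q . \tag{3}$$

If $q=1$ or $n=1$, this is the ridge estimate $S(V+T\epsilon I)^{-1}$.

## 3 SAFE LEAST SQUARES ESTIMATE

Given $H\succ0$ and a closed convex set $\mathcal U\subset\mathbb R^{n\times p}$, the safe LSE is

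$$\tilde\theta=\arg\min_\theta\ \sup_{\vartheta\in\mathcal U}\Big\{\|\theta-\vartheta\|_H^2-\|\bar\theta-\vartheta\|_H^2\Big\}. \tag{4}$$

We set $\tilde\theta=\bar\theta$ if $V$ is singular or $\mathcal U$ is empty. Standard convex geometry solves (4).

**Proposition 1.** *If $V\succ0$ and $\mathcal U\ne\emptyset$, then $\tilde\theta$ is the $\|\cdot\|_H$-projection of $\bar\theta$ onto $\mathcal U$. If $\theta^\star\in\mathcal U$, the correction $g=\bar\theta-\tilde\theta$ satisfies*

$$\|g\|_H^2\le\langle g,E\rangle_H,\qquad \|\tilde\theta-\theta^\star\|_H^2\le\|E\|_H^2-\|g\|_H^2 . \tag{5}$$

Our set $\mathcal U$ is a polyhedron, so (4) is a quadratic program. With one constraint it has a closed form.

**Corollary 1.** *If $V\succ0$, $S\neq0$ and $\mathcal U=\{\theta:\langle\bar\theta,\bar\theta-\theta\rangle_V\ge\gamma\}$, then*

$$\tilde\theta=\bar\theta-\gamma_+\,SH^{-1}/\|S\|_{H^{-1}}^2 .$$

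*For $H=V$ this is $(1-\gamma_+/F)\bar\theta$. When $\gamma<F$, it is the LSE regularized by $\lambda\|\theta\|_V^2$ with $\lambda=\gamma_+/(F-\gamma_+)$.*

These formulas have the shape of the estimators of Berger (1976) and James & Stein (1961). The difficulty is to find constraints that remain valid under feedback.

## 4 PERFORMANCE GUARANTEES

### 4.1 ASSUMPTIONS

**A1.** There is a filtration $(\mathcal F_t)$ such that $x_t$ and $z_t$ are $\mathcal F_t$-measurable.

**A2.** Given $\mathcal F_t$, the noise $w_t$ has mean zero and covariance $I_n$. Moreover, $\mathbb E[e^{y^\top w_t}\mid\mathcal F_t]\le e^{\nu^2|y|^2/2}$ for all $y$.

**A3.** $\mathbb E[e^{a(|w_t|^2-n)}\mid\mathcal F_t]\le e^{a^2\tau^2/2}$ for $|a|\le1/\tau$.

A3 only names a constant. It follows from A2 with $\tau=C\nu^2n$, and with $\tau=C\nu^2\sqrt n$ if the coordinates are conditionally independent. For *Gaussian noise*, meaning $w_t\mid\mathcal F_t\sim\mathcal N(0,I)$, we take $\nu=1$ and $\tau=4\sqrt n$.

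After scaling, the noise assumptions of Anonymous (n.d.) are the case $\nu=1$. We additionally take the noise level and $\nu,\tau$ to be known. Theorem 4(c) shows that the full gain requires knowing the noise level. We assume nothing about stability, mixing or the inputs.

### 4.2 THE UNCERTAINTY SET

Fix $\delta\in(0,1)$ and $N\ge0$ proper closed convex penalties $R_1,\dots,R_N$, for example those in (3) over a grid of $(\epsilon,q)$. Put $\ell=\log((2N+7)/\delta)$. The set $\mathcal U$ is defined by one energy constraint and up to $N$ validation constraints.

**Energy constraint.** Under feedback, $\|E\|_V^2$ is no longer a chi-square variable. However, (2) shows that it is close to the observable $nT-\mathrm{RSS}$. Also, $\langle\theta^\star,M\rangle$ is a scalar martingale, so it is small. Define

$$\bar v=1+2F+8\nu^2\ell,\qquad \beta_1=\tau\big(\sqrt{2T\ell}+2\ell\big),\qquad \beta_2=\nu\sqrt{\bar v(2\ell+\log\bar v)},\qquad \beta=\beta_1+\beta_2 ,$$

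and $\hat d=nT-\mathrm{RSS}-\beta_1$. For Gaussian noise, replace $\hat d$ by its maximum with

$$d_G=\frac{n\operatorname{tr}V}{4\|V\|}-2\ell-4\log\big(5+|\log_2\|V\||\big). \tag{6}$$

The trace ratio in (6) is an effective dimension of the kind used by Bock (1975). The constraint is

$$\langle\bar\theta,\bar\theta-\theta\rangle_V\ge\gamma:=\hat d-\beta_2 . \tag{7}$$

**Validation constraints.** Fix $s<T$, a partition of $\{s,\dots,T-1\}$ into consecutive windows $I_1,\dots,I_k$, and $\eta\in(0,1/k]$. Let $V^{(i)}=\sum_{t\in I_i}z_tz_t^\top$. Let $\hat\theta_j$ be the full-sample estimate with penalty $R_j$. A prime marks a quantity computed from the first $s$ transitions, with the same penalty. Put $H'=V'$ for the prediction loss and $H'=I$ otherwise.

Let $D_{j,1}$ be $(\bar\theta'-\hat\theta_j')H'$, rescaled so that $\|D_{j,1}\|_{V'^{-1}}=1$. Define

$$D_{j,i+1}=D_{j,i}\big(I-\eta^{-1}V'^{-1}V^{(i)}\big),\qquad y_{j,t}=\eta^{-1}D_{j,i}V'^{-1}z_t\quad(t\in I_i).$$

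The $j$th constraint is

$$\Big|\sum_{t\ge s}y_{j,t}^\top(x_{t+1}-\theta z_t)\Big|\le\nu\sqrt{\frac{\ell}{2\eta}}\Big(1+\eta\sum_{t\ge s}|y_{j,t}|^2\Big). \tag{8}$$

It is omitted if $V'$ is singular or $\bar\theta'=\hat\theta'_j$.

**Proposition 2.** *(Coverage under arbitrary feedback). Under A1–A3 there is an event $\mathcal E$ with $\mathbb P[\mathcal E]\ge1-\delta$ such that $\theta^\star\in\mathcal U$ on $\mathcal E\cap\{V\succ0\}$.*

### 4.3 SYSTEM IDENTIFICATION ERRORS

**Theorem 1.** *(Improvement on the observed trajectory). The following hold on $\mathcal E\cap\{V\succ0\}$.*

*(a) We have $\gamma\ge\|E\|_V^2-2\beta$. For every $H\succ0$, the corresponding safe LSE satisfies*

$$\|\tilde\theta-\theta^\star\|_H^2\le\|\bar\theta-\theta^\star\|_H^2-\gamma_+^2/\|S\|_{H^{-1}}^2 .$$

*(b) For $H=V$ and $E\ne0$,*

$$\|\tilde\theta-\theta^\star\|_V^2\le\frac{\|\theta^\star\|_V^2+6\beta}{\|\theta^\star\|_V^2+\|E\|_V^2}\;\|\bar\theta-\theta^\star\|_V^2 .$$

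*(c) For $H=V$, $N=0$ and $F>0$,*

$$\|\tilde\theta-\theta^\star\|_V^2\le\min_{a\in\mathbb R}\|a\bar\theta-\theta^\star\|_V^2+4\beta^2/F .$$

To interpret these bounds, take Gaussian noise and suppose that $\|E\|_V^2\asymp np$ and $\|\theta^\star\|_V^2\lesssim np$. Up to logarithms, $\beta\asymp\sqrt{nT}$, which is negligible when $T\ll np^2$. The factor in (b) is then the James–Stein ratio of signal to signal plus noise. It tends to zero when the signal is weak.

For longer trajectories, (6) still gives $\gamma\gtrsim np$ in high dimension whenever $V$ has bounded condition number. In that case (a) removes a constant fraction of either loss, at every horizon and under every feedback law.

The next result chooses the regularizer.

**Theorem 2.** *(Matching the best regularizer). Let either $H=V$ and $\chi=1$, or $H=\lambda_{\min}(V)I$ and $\chi=\|V\|/\lambda_{\min}(V)$. On $\mathcal E$, suppose that $V'\succ0$ and that, for some $\kappa\ge1$,*

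$$(\eta/\kappa)\,V'\preceq V^{(i)}\preceq\eta V',\qquad i=1,\dots,k. \tag{9}$$

*Then for all $j\le N$ and $c\in[0,1]$,*

$$\|\tilde\theta-\theta^\star\|_H^2\le\big\|(1-c)\bar\theta+c\hat\theta_j-\theta^\star\big\|_H^2+C\sqrt\chi\,\varepsilon\,\big(\|E\|_V^2+\nu^2(np+\ell)\big),$$

*where $\varepsilon=\sqrt{k\eta}+e^{-k/\kappa}+\sqrt{\ell/(\eta np)}$.*

The second choice of $H$ is a rescaled Frobenius loss, and rescaling does not change $\tilde\theta$. Condition (9) can be checked from the data, and it does not require the Gram matrix to converge. If it fails, Theorem 1 still holds.

For example, suppose every stretch of $h\ge h_0$ steps has a Gram matrix within constant factors of $h\Sigma$, for some $\Sigma\succ0$. Use logarithmically many windows of length $\max\{h_0,T/\sqrt{np}\}$. Then $\varepsilon$ is of order $\sqrt{h_0/T}+(np)^{-1/4}$, up to logarithms.

### 4.4 STRICT DOMINANCE IN EXPECTATION

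Theorem 1 allows a failure event of probability $\delta$. We now pay for that event with a small gain extracted from the first observations. Let $H\in\{V,I\}$ and add one assumption.

**A4.** For some $r\le T$ with $nr\ge3$, the vectors $z_0,\dots,z_{r-1}$ are nonrandom, and a fixed $P\in\mathbb R^{r\times p}$ satisfies $P[z_0\cdots z_{r-1}]=I_r$. Put $Q=P$ if $H=V$, and $Q=PV$ if $H=I$. There is a known $\Lambda$ with $\|Q\|_H^2\le\Lambda$ almost surely.

For $n\ge3$ we can take $r=1$ and condition on $z_0\ne0$. Then A4 covers the following cases:

- the prediction loss, whenever one feature is bounded and nonzero at time $0$, such as an intercept or a saturated input;
- the prediction loss for every linear system, stable or not, with $u_0\neq0$ and inputs independent of the noise, by conditioning on the inputs;
- both losses, whenever $\phi$ is bounded.

With $n=1$ and $r=3$, it also covers every bandit algorithm that begins with three fixed distinct arms.

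Let $Y=[x_1\cdots x_r]$ and $Y^\star=\theta^\star[z_0\cdots z_{r-1}]$. Put $b=10^8\nu^6nr$ and $\rho(Y)=(b+\|Y\|_F^2)^{1/2}$. Choose

$$0<\zeta\le\frac1{16\Lambda},\qquad \Gamma\ge\sqrt{nT},\qquad \delta\le\Big(\frac{\zeta}{64\Gamma^4}\Big)^4 .$$

With $g=\bar\theta-\tilde\theta$, let $\mathcal A$ be the event that $V\succ0$ and that $\rho(Y)$, $\|g\|_H$ and $\|gH\|_{V^{-1}}$ are all at most $\Gamma$. Define

$$\theta^\dagger=\bar\theta-\mathbf 1_{\mathcal A}\,g-\zeta\,YQ/\rho(Y)^2 . \tag{10}$$

**Theorem 3.** *(Stein's paradox under feedback). Under A1–A4, for every $\theta^\star$,*

$$\mathbb E\Big[\|\theta^\dagger-\theta^\star\|_H^2-\|\bar\theta-\theta^\star\|_H^2\Big]\le-\frac{\zeta}{4\rho(Y^\star)^2}<0 .$$

Thus $\theta^\dagger$ has strictly lower risk wherever the LSE has finite risk. For the prediction loss this is everywhere, by (2). The estimator does not use the control law.

On $\mathcal A$ we have $\|\theta^\dagger-\tilde\theta\|_H\le\zeta\sqrt{\Lambda/b}$. The parameters $\zeta$ and $\Gamma$ affect $\tilde\theta$ only through $\log(1/\delta)$. Taking $\zeta$ small and $\Gamma$ large therefore gives one estimator that strictly dominates the LSE and, on $\mathcal A$, retains the gains of Theorems 1 and 2.

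## 5 HARD INSTANCES

Throughout this section the noise is Gaussian.

### 5.1 THE PRICE OF FEEDBACK

Define the regret of an estimator $\check\theta$ by

$$\mathrm{Reg}(\check\theta)=\|\check\theta-\theta^\star\|_V^2-\min_{0\le a\le1}\|a\bar\theta-\theta^\star\|_V^2 .$$

For a fixed design, the James–Stein estimator has regret bounded in probability. Under feedback the regret must grow with $T$, even on the well-conditioned event $\mathcal W=\{I/100\preceq V\preceq2I\}$.

**Theorem 4.** *There are universal constants $c,c_0,C,C_0>0$ with the following properties.*

*(a) For every feedback law and every $\theta^\star$, the safe LSE with $H=V$ and $N=0$ satisfies, on $\mathcal E\cap\mathcal W$,*

$$\mathrm{Reg}(\tilde\theta)\le C\min\big\{\ell^2\,T/p+\log(2+F),\ np+\ell\big\}.$$

*(b) Let $p\ge C_0n^2$, $T\ge C_0p$ and $\phi(x,u)=u$. There is a feedback law such that, for every estimator $\check\theta$, some $\theta^\star$ satisfies*

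$$\mathbb P\big[\mathcal W,\ \mathrm{Reg}(\check\theta)\ge c\min\{T/p,\,np\}\big]\ge1/4 .$$

*(c) If the noise variance is only known to be $1$ or $1+c_0p/T$, then (b) holds with $c\,np$ in place of $c\min\{T/p,np\}$, for one of the two variances.*

*Parts (b) and (c) also hold for the regret against the best ridge estimate.*

The lower bound applies even to estimators that know the feedback law. At $T\asymp np^2$ the regret reaches $np$, the order of the whole LSE error. So no tuning rule, including cross-validation, can always match the best radius in (3). Some condition such as (9) is needed in Theorem 2.

### 5.2 A LOOP IN WHICH EVERY RADIUS HURTS

**Proposition 3.** *For $n=1$ and $T=p+1$, there are a feedback law with $I\preceq V\preceq2I$ and a parameter $\theta^\star$ such that the following holds with probability tending to one as $p\to\infty$. In both losses, the robust LSE (3) is strictly worse than the LSE for all $\epsilon>0$ and all $q$. The safe LSE with $N=0$ and $\delta=1/p$ lowers the loss by a fixed fraction.*

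### 5.3 THE CONDITIONS IN A4

The condition $nr\ge3$ cannot be removed. For $\phi\equiv1$ and $n\le2$, the LSE is an admissible sample mean (Stein, 1956). The boundedness condition cannot be removed either.

**Proposition 4.** *Let $n\ge1$, $p=1$, $T=2$, $x_0=0$ and $\phi(x,u)=1+|x|^n$. In either loss, no estimator has strictly lower risk than the LSE at every $\theta^\star$.*

## 6 CONCLUDING REMARKS

Robustification can be guaranteed to improve on least squares from one trajectory, for nonlinear systems and under arbitrary feedback. The guarantee comes from minimizing regret over a set that excludes the LSE. Feedback limits the size of the improvement on long trajectories, but costs little on short ones.

The results assume a correctly specified model and a known noise level. They concern quadratic losses, and do not cover the operator norm or closed-loop cost. Theorem 3 does not cover the Frobenius loss for linear systems with unbounded states. We have not optimized constants or run experiments.

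## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Robust system identification: Non-asymptotic guarantees and connection to regularization. Manuscript under review, n.d.

J. O. Berger. Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Annals of Statistics*, 4, 1976.

C. R. Blyth. On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22, 1951.

M. E. Bock. Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics*, 3, 1975.

Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

Y. C. Eldar, A. Ben-Tal, and A. Nemirovski. Linear minimax regret estimation of deterministic parameters with bounded data uncertainties. *IEEE Transactions on Signal Processing*, 52, 2004.

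B. E. Hansen. Stein combination shrinkage for vector autoregressions. Working paper, 2016.

A. E. Hoerl and R. W. Kennard. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12, 1970.

W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

O. Kachaiev, S. Villa, and L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399, 2026.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

E. T. R. Rosenman and K. B. Hunter. Adaptive experimental design using shrinkage estimators. arXiv:2602.07404, 2026.

N. Shinozaki. Simultaneous estimation of location parameters under quadratic loss. *Annals of Statistics*, 12, 1984.

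M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.

L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl. Finite-sample bounds for multi-output system identification. arXiv:2603.19073, 2026.

C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*, 1956.

B. L. Trippe, S. K. Deshpande, and T. Broderick. Confidently comparing estimators with the c-value. Preprint, 2021.

Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

# A APPENDIX

Throughout, $v=\|\theta^\star\|_V^2$, $Z=\langle\theta^\star,M\rangle$ and $\Xi=\langle\bar\theta,E\rangle_V=Z+\|E\|_V^2$.

## A.1 PROOF OF PROPOSITION 1 AND COROLLARY 1

*Proof.* Let $\pi$ be the projection of $\bar\theta$ onto $\mathcal U$. For $\vartheta\in\mathcal U$ we have $\langle\bar\theta-\pi,\vartheta-\pi\rangle_H\le0$, and hence

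$$\|\pi-\vartheta\|_H^2-\|\bar\theta-\vartheta\|_H^2\le-\|\bar\theta-\pi\|_H^2 .$$

For any $\theta\ne\pi$, the choice $\vartheta=\pi$ makes the objective of (4) strictly larger than this bound. So $\tilde\theta=\pi$, and taking $\vartheta=\theta^\star$ gives (5).

The set in Corollary 1 is the half-space $\langle SH^{-1},\bar\theta-\theta\rangle_H\ge\gamma$, which gives the stated projection. The penalty $\lambda\|\theta\|_V^2$ has minimizer $\bar\theta/(1+\lambda)$. □

## A.2 PROOF OF PROPOSITION 2

We first bound the LSE error from *below* under arbitrary feedback.

**Lemma 1.** *For Gaussian noise, $\mathbb P[V\succ0,\ \|E\|_V^2<d_G]\le e^{-\ell}$.*

*Proof.* Let $V_t$ and $M_t$ be the sums over the first $t$ transitions. Fix $L>0$. Set $U_t=0$ unless $V_t\prec LI$, and in that case set

$$U_t=\det(I-V_t/L)^{-n/2}\exp\Big(-\tfrac12\|M_t\|^2_{(LI-V_t)^{-1}}\Big).$$

Up to a constant, $U_t$ is the product of the $\mathcal N(0,LI-V_t)$ densities at the rows of $M_t$. The matrix $V_{t+1}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the rows of $M_{t+1}-M_t$ are independent $\mathcal N(0,z_tz_t^\top)$ vectors. Gaussian convolution therefore gives $\mathbb E[U_{t+1}\mid\mathcal F_t]=U_t$ on $\{V_{t+1}\prec LI\}$. Hence $\mathbb EU_T\le1$.

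Apply Markov's inequality for every $L=2^j$, $j\in\mathbb Z$, and use $\sum_j(|j|+3)^{-2}<1$. With probability at least $1-e^{-\ell}$, every such $L>\|V\|$ satisfies

$$\|M\|^2_{(LI-V)^{-1}}\ge n\operatorname{tr}V/L-2\ell-4\log(|j|+3).$$

Choose $L\in[2\|V\|,4\|V\|)$. Then $(LI-V)^{-1}\preceq V^{-1}$ and $|j|\le2+|\log_2\|V\||$. Since $\|M\|_{V^{-1}}=\|E\|_V$, the lemma follows. □

*Proof of Proposition 2.* For any $\mathcal F_t$-measurable vectors $y_t$, A2 gives

$$\mathbb E\exp\Big(\sum_ty_t^\top w_t-\frac{\nu^2}2\sum_t|y_t|^2\Big)\le1. \tag{11}$$

Let $\mathcal E$ be the intersection of the events below. Each failure probability follows from Markov's inequality.

1. $\big|\sum_t|w_t|^2-nT\big|\le\beta_1$, except with probability $2e^{-\ell}$. Use A3 with $a=\pm\tau^{-1}\min\{1,\sqrt{2\ell/T}\}$.

2. $Z\ge-v/4-2\nu^2\ell$, except with probability $e^{-\ell}$. Use (11) with $y_t=-\theta^\star z_t/(2\nu^2)$.

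3. $Z^2\le\nu^2(1+v)(2\ell+\log(1+v))$, except with probability $e^{-\ell}$. Average (11) over $y_t=a\theta^\star z_t$ with $a\sim\mathcal N(0,\nu^{-2})$. This is the method of mixtures (Abbasi-Yadkori et al., 2011).

4. All constraints (8) hold at $\theta^\star$, except with probability $2Ne^{-\ell}$. Use (11) with $y_t=\pm\nu^{-1}\sqrt{2\ell\eta}\,y_{j,t}$ for $t\ge s$. These vectors are $\mathcal F_t$-measurable.

5. For Gaussian noise, the bound of Lemma 1 holds, except with probability $e^{-\ell}$.

6. Let $M''=M-M'$, $V''=V-V'$ and $U=k\eta V'$. Except with probability $2e^{-\ell}$,
$$\|M''\|^2_{(U+V'')^{-1}}\le\nu^2\big(n\log\det(I+U^{-1}V'')+2\ell\big)\quad\text{if }V'\succ0, \tag{12}$$
$$\|M\|^2_{(I+V)^{-1}}\le\nu^2\big(n\log\det(I+V)+2\ell\big). \tag{13}$$
For (12), condition on $\mathcal F_s$ and average (11) over $y_t=\Theta z_t$, $t\ge s$, where $\Theta$ has independent $\mathcal N(0,\nu^{-2}U^{-1})$ rows. The same argument with $s=0$ and $U=I$ gives (13).

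The failure probabilities sum to at most $(2N+7)e^{-\ell}=\delta$.

On $\mathcal E$, item 2 gives

$$F=v+2Z+\|E\|_V^2\ge v/2+\|E\|_V^2-4\nu^2\ell . \tag{14}$$

So $1+v\le\bar v$, and item 3 gives $|Z|\le\beta_2$. By (2) and items 1 and 5, we have $\hat d\le\|E\|_V^2\le\hat d+2\beta_1$. Therefore

$$\gamma\le\Xi\le\gamma+2\beta,\qquad \Xi\ge-\beta_2,\qquad \gamma\ge\|E\|_V^2-2\beta . \tag{15}$$

The first inequality says that $\theta^\star$ satisfies (7). With item 4, this gives $\theta^\star\in\mathcal U$. □

## A.3 PROOF OF THEOREM 1

*Proof.* (a) Since $\tilde\theta$ satisfies (7), we have $\gamma\le\langle S,g\rangle\le\|S\|_{H^{-1}}\|g\|_H$. Combine this with (5) and (15).

(b) For any $c\ge0$, part (a) and (15) give

$$\|\tilde\theta-\theta^\star\|_V^2\le\|E\|_V^2-\gamma_+^2/F\le\|E\|_V^2-2c\gamma+c^2F\le\|E-c\bar\theta\|_V^2+4c\beta .$$

Take $c=\|E\|_V^2/(v+\|E\|_V^2)$. Since $E-c\bar\theta=(1-c)E-c\theta^\star$,

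$$\|E-c\bar\theta\|_V^2=cv-2c(1-c)Z\le c(v+2\beta).$$

(c) For every real $c$,

$$\|E-c\bar\theta\|_V^2=\min_a\|a\bar\theta-\theta^\star\|_V^2+(cF-\Xi)^2/F .$$

The safe LSE has $cF=\gamma_+$, and (15) gives $|\gamma_+-\Xi|\le2\beta$. □

## A.4 PROOF OF THEOREM 2

*Proof.* In both cases $H\preceq V\preceq\chi H$. By (9), $V''\preceq k\eta V'$ and $V\preceq2V'$. In the Frobenius case we may take $H'=H$ in the analysis, since $D_{j,1}$ is normalized. Thus $0\preceq H-H'\preceq k\eta H$ in both cases.

Put

$$B^2=\|E\|_V^2+\nu^2(np+\ell),\qquad \tilde E=\tilde\theta-\theta^\star,\qquad \Delta=c(\bar\theta-\hat\theta_j),\qquad \Delta'=c(\bar\theta'-\hat\theta'_j).$$

The comparator has error $E-\Delta$. By (5), $\|\tilde E\|_H\le\|E\|_H\le B$. We may therefore assume that $\sqrt\chi\,\varepsilon\le1$ and $\|E-\Delta\|_H\le\|E\|_H$. Then

$$\|\Delta\|_H\le2B,\qquad c\|\hat\theta_j-\theta^\star\|_V\le3\sqrt\chi B .$$

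Combining (5) with $\|g\|_H^2\ge2\langle\Delta,g\rangle_H-\|\Delta\|_H^2$ gives

$$\|\tilde E\|_H^2-\|E-\Delta\|_H^2\le2\langle\Delta,\tilde E\rangle_H . \tag{16}$$

*Step 1: $\Delta'$ is close to $\Delta$.* The matrices $2(S-\hat\theta_jV)$ and $2(S'-\hat\theta_j'V')$ are subgradients of $R_j$ at $\hat\theta_j$ and $\hat\theta_j'$. Half their difference is

$$M''+(\theta^\star-\hat\theta_j)V''-(\hat\theta_j-\hat\theta'_j)V' .$$

Monotonicity of the subdifferential and Cauchy–Schwarz give

$$\|\hat\theta_j-\hat\theta'_j\|_{V'}\le\|M''\|_{V'^{-1}}+k\eta\|\hat\theta_j-\theta^\star\|_{V'} .$$

The same bound holds for the LSE, which has penalty zero. By (12), $\|M''\|^2_{V'^{-1}}\le4k\eta B^2$. Hence

$$\|\Delta-\Delta'\|_H\le C\sqrt{\chi k\eta}\,B,\qquad \|\Delta'\|_H\le CB .$$

It follows that

$$\big|\langle\Delta,\tilde E\rangle_H-\langle\Delta'H',\tilde E\rangle\big|\le C\sqrt{\chi k\eta}\,B^2 . \tag{17}$$

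If $\Delta'=0$, the proof is complete. Otherwise $\Delta'H'=aD_{j,1}$, where $a=\|\Delta'H'\|_{V'^{-1}}\le\sqrt2\,\|\Delta'\|_H\le CB$.

*Step 2: constraint (8) controls the direction $D_{j,1}$.* Let $A_i=\eta^{-1}V'^{-1/2}V^{(i)}V'^{-1/2}$ and $X_i=D_{j,i}V'^{-1/2}$. Then

$$I/\kappa\preceq A_i\preceq I,\qquad \|X_1\|_F=1,\qquad X_{i+1}=X_i(I-A_i).$$

So $\|X_{k+1}\|_F\le e^{-k/\kappa}$. Also,

$$\eta\sum_{t\in I_i}|y_{j,t}|^2=\operatorname{tr}(X_iA_iX_i^\top)\le\|X_i\|_F^2-\|X_{i+1}\|_F^2 .$$

Summing over $i$ shows that the right side of (8) is at most $\nu\sqrt{2\ell/\eta}$.

By construction, $\sum_{t\ge s}y_{j,t}z_t^\top=D_{j,1}-D_{j,k+1}$. Both $\tilde\theta$ and $\theta^\star$ satisfy (8), so

$$|\langle D_{j,1},\tilde E\rangle|\le2\nu\sqrt{2\ell/\eta}+e^{-k/\kappa}\|\tilde E\|_{V'}\le C\sqrt\chi\,\varepsilon B .$$

Here we used $\nu\le B/\sqrt{np}$ and $\|\tilde E\|_V\le\sqrt\chi B$. Combining this with (16) and (17) proves the theorem. □

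## A.5 PROOF OF THEOREM 3

Let $K=nr$, $W=[w_0\cdots w_{r-1}]$, $\psi(Y)=Y/\rho(Y)^2$ and $\rho_\star=\rho(Y^\star)$. Then $Y=Y^\star+W$.

**Lemma 2.** *We have $\mathbb E[\rho(Y)^{-8}]\le(2/\rho_\star)^8$ and $\mathbb E\langle\psi(Y),W\rangle\ge1/(2\rho_\star^2)$.*

*Proof.* As a vector in $\mathbb R^K$, $W$ has mean zero and identity covariance. Each entry is sub-Gaussian and has eighth moment at most $768\nu^8$. So $\|W\|_F$ has $L^8$ norm at most $3\nu\sqrt K$. Since $\nu\ge1$, the variable $J=1+\|W\|_F/\sqrt b$ has $L^8$ norm at most $2$.

The function $\rho$ is 1-Lipschitz and at least $\sqrt b$. Hence $\rho_\star\le J\rho(Y^\star+aW)$ for $a\in[0,1]$. This proves the first claim.

Direct differentiation gives $\operatorname{div}\psi\ge(K-2)/\rho^2$ and $\|\psi''[W,W]\|_F\le14\|W\|_F^2/\rho^3$. Expand $\psi$ at $Y^\star$ and use Hölder's inequality:

$$\mathbb E\langle\psi(Y),W\rangle\ge\frac{K-2}{\rho_\star^2}-\frac{7\,\mathbb E[\|W\|_F^3J^3]}{\rho_\star^3}\ge\frac1{\rho_\star^2}\Big(K-2-\frac{1512\,\nu^3K^{3/2}}{\sqrt b}\Big).$$

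The last fraction is at most $K/6$, and $K\ge3$. □

*Proof of Theorem 3.* Put $g_0=\psi(Y)Q$. Using $\|X+X'\|_H^2\le2\|X\|_H^2+2\|X'\|_H^2$, we get

$$\|\theta^\dagger-\theta^\star\|_H^2-\|E\|_H^2\le\underbrace{2\zeta^2\|g_0\|_H^2-2\zeta\langle g_0,E\rangle_H}_{(a)}+\underbrace{2\cdot\mathbf 1_{\mathcal A}\big(\|g\|_H^2-\langle g,E\rangle_H\big)}_{(b)} .$$

*Term (a).* In both losses $QH=PV$, and $EV=M$. Therefore

$$\langle g_0,E\rangle_H=\langle\psi(Y)P,M\rangle=\langle\psi(Y),W\rangle+\sum_{t\ge r}w_t^\top\psi(Y)Pz_t .$$

For $t\ge r$, the vector $\psi(Y)Pz_t$ is $\mathcal F_t$-measurable. It is also bounded, because $\sum_t|Pz_t|^2=\operatorname{tr}(PVP^\top)$ is bounded by A4. So the last sum has mean zero, whatever the controller does.

We also have $\|g_0\|_H^2\le\Lambda/\rho(Y)^2$. Lemma 2 now gives

$$\mathbb E[(a)]\le\frac{8\zeta^2\Lambda-\zeta}{\rho_\star^2}\le-\frac{\zeta}{2\rho_\star^2}.$$

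*Term (b).* By (5) and Proposition 2, this term is nonpositive outside $\mathcal B=\mathcal A\setminus\mathcal E$. On $\mathcal A$ its absolute value is at most $2(\Gamma^2+\Gamma\|E\|_V)$. By (2), $\mathbb E\|E\|_V^2\le nT\le\Gamma^2$. Cauchy–Schwarz gives $\mathbb E[(b)]\le4\Gamma^2\,\mathbb P[\mathcal B]^{1/2}$.

By Lemma 2 and Markov's inequality,

$$\mathbb P[\mathcal B]\le\min\big\{\delta,(2\Gamma/\rho_\star)^8\big\}\le\delta^{1/2}(2\Gamma/\rho_\star)^4 .$$

Hence $\mathbb E[(b)]\le16\Gamma^4\delta^{1/4}/\rho_\star^2\le\zeta/(4\rho_\star^2)$. The same bounds show that the loss difference is integrable. Adding the two terms completes the proof. □

## A.6 PROOF OF THEOREM 4

*Proof of (a).* On $\mathcal E\cap\mathcal W$, Theorem 1(a) and (13) give $\mathrm{Reg}(\tilde\theta)\le\|E\|_V^2\le C(np+\ell)$. Since $T\ge p$ on $\mathcal W$, this proves the claim if $np\le C_1\ell$, where $C_1$ is a large constant.

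Otherwise, (6) and (14) give $F\ge np/1000\ge\ell$. Then

$$\beta^2\le C\big(nT\ell+n\ell^2+F\ell+F\log(2+F)\big),$$

and Theorem 1(c) gives the other bound. □

*Proof of (b) and (c).* We take $c_0$ small and $C_0$ large. For (b), put $\alpha=c_0\min\{1,\sqrt{T/(np^2)}\}$. For (c), put $\alpha=c_0$. Let $h=\alpha p/T$.

*Step 1: the feedback law.* Let $S_t$ and $V_t$ be the sums over the first $t$ transitions. Put $\Sigma_t=(V_t+\alpha^{-1}I)^{-1}$ and $\mu_t=S_t\Sigma_t$. Let $\Pi_t$ be the orthogonal projector onto the row space of $\mu_t$.

Draw $\xi_t$ uniformly from the unit sphere of $\ker\mu_t$. Apply the positive multiple $z_t=u_t$ of $\xi_t$ that satisfies $z_t^\top\Sigma_tz_t=h$. Then

$$p/T\le|z_t|^2\le(1+\alpha\|V_t\|)\,p/T. \tag{18}$$

Let $\mathbb P_1$ be the law of the data when $\theta^\star$ has i.i.d. $\mathcal N(0,\alpha)$ entries and the noise variance is $1$. The posterior at time $t$ is Gaussian with mean $\mu_t$ and row covariance $\Sigma_t$. Since $\mu_tz_t=0$, the conditional law of $x_{t+1}$ under $\mathbb P_1$ is $\mathcal N(0,(1+h)I)$.

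Let $\mathbb P_0$ be the law under $\theta^\star=0$, with noise variance $\sigma^2=1$ in (b) and $\sigma^2=1+h$ in (c). In (c), $\mathbb P_0=\mathbb P_1$. In (b),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{nT}2\Big(\log(1+h)-\frac h{1+h}\Big)\le\frac{nTh^2}4\le c_0^2 .$$

By Pinsker's inequality, the total variation distance is at most $c_0\le0.01$ in both cases.

*Step 2: the data are well conditioned.* Let $\mathcal G=\mathcal W\cap\{np/2\le\|S\|_F^2\le2np\}$. We show that $\mathbb P_0[\mathcal G]\ge0.99$.

Put $V^\circ=(p/T)\sum_t\xi_t\xi_t^\top$. For a fixed unit vector $y$, the variables $p(y^\top\xi_t)^2$ are conditionally sub-exponential with a universal constant. The martingale Bernstein inequality and a $1/4$-net of the sphere give, with probability at least $1-2e^{-p}$,

$$\Big\|V^\circ-\frac1T\sum_t\frac{p}{p-\operatorname{rank}\Pi_t}(I-\Pi_t)\Big\|\le C\sqrt{p/T}. \tag{19}$$

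On this event $V^\circ\preceq\frac32I$. By (18) and induction on $t$, we have $V_t\preceq(1+2c_0)V^\circ\preceq2I$ for all $t$. Also $V\succeq V^\circ$.

For the lower bound on $V$, we show that the avoided subspace rotates. Set $z_t^\circ=z_t$ if $\|V_t\|\le2$, and $z_t^\circ=\sqrt{p/T}\,\xi_t$ otherwise. Put $S_t^\circ=\sum_{i<t}w_iz_i^{\circ\top}$. On (19), $S_t^\circ=S_t$ for all $t$.

For $s\le t$, expanding the product gives

$$S_s^\circ S_t^{\circ\top}-\sigma^2\sum_{i<s}|z_i^\circ|^2I=\sum_{i<s}\Big[|z_i^\circ|^2(w_iw_i^\top-\sigma^2I)+S_i^\circ z_i^\circ w_i^\top+w_i(S_i^\circ z_i^\circ)^\top\Big]+\sum_{s\le i<t}S_s^\circ z_i^\circ w_i^\top .$$

The summands on the right are martingale differences. We have $|z_i^\circ|^2\le2p/T$, and the conditional second moment matrix of $z_i^\circ$ is at most $CI/T$. Each row of $S_i^\circ$ has mean squared norm at most $Cp$. So each entry on the right has second moment at most $C(p^2/T+p)\le Cp$.

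After division by $p$, the right side thus has mean squared Frobenius norm at most $Cn^2/p\le C/C_0$. By (18), Chebyshev's inequality and (19), for each fixed $s\le t$,

$$\big\|S_sS_t^\top/p-(s/T)I\big\|\le C\big(c_0+C_0^{-1/2}\big) \tag{20}$$

holds together with (19) with probability at least $1-10^{-4}$. Taking $s=t=T$ gives the required bounds on $\|S\|_F^2$.

On (19), $\mu_t/\alpha=S_t(I+\alpha V_t)^{-1}$ is within $2c_0\|S_t\|$ of $S_t$. Pair each integer $s\in[T/8,T/4)$ with $t=s+\lceil T/2\rceil$, so that $s/t\le1/3$. Apply (20) to $(s,s)$, $(s,t)$ and $(t,t)$. With probability at least $0.999$,

$$\|\Pi_s\Pi_t\|=\big\|(\mu_s\mu_s^\top)^{-1/2}\mu_s\mu_t^\top(\mu_t\mu_t^\top)^{-1/2}\big\|\le\sqrt{s/t}+C\big(c_0+C_0^{-1/2}\big)\le2/3 .$$

Orthogonal projectors satisfy $\|\Pi_s+\Pi_t\|\le1+\|\Pi_s\Pi_t\|$. For such a pair, therefore, $(I-\Pi_s)+(I-\Pi_t)\succeq I/3$.

There are at least $T/10$ disjoint pairs. By Markov's inequality, at least half of them have this property with probability at least $0.998$. Then $T^{-1}\sum_t(I-\Pi_t)\succeq I/60$, and (19) gives $V\succeq I/100$. Thus $\mathbb P_0[\mathcal G]\ge0.99$.

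*Step 3: the regret.* Write $\mu=\mu_T$. On $\mathcal G$,

$$F\le200np,\qquad \|\mu\|_V^2\le4\alpha^2np,\qquad \langle\mu,\bar\theta\rangle_V=\|S\|_{\Sigma_T}^2\ge\alpha np/4 .$$

For the scalar comparison, let $\vartheta=a\bar\theta$ with $a=\langle\mu,\bar\theta\rangle_V/F\in[0,1]$. For the ridge comparison, let $\vartheta=\mu$. In both cases,

$$\|\mu\|_V^2-\|\vartheta-\mu\|_V^2\ge\langle\mu,\bar\theta\rangle_V^2/F\ge\alpha^2np/3200 . \tag{21}$$

Let $\mathcal D=\{\|\check\theta\|_V^2\ge c_1\alpha^2np\}$, where $c_1$ is a small constant. Under $\theta^\star=0$ the regret equals $\|\check\theta\|_V^2$. So the proof is complete if $\mathbb P_0[\mathcal G\cap\mathcal D]\ge1/4$.

Otherwise, $\mathbb P_1[\mathcal G\setminus\mathcal D]\ge1/2$. Given the data, $\|\check\theta-\theta^\star\|_V^2-\|\vartheta-\theta^\star\|_V^2$ is affine in $\theta^\star$, so it is Gaussian under the posterior. On $\mathcal G\setminus\mathcal D$, (21) shows that its mean is

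$$\|\check\theta-\mu\|_V^2-\|\vartheta-\mu\|_V^2\ge\Big(\frac1{3200}-4\sqrt{c_1}\Big)\alpha^2np\ge c_1\alpha^2np .$$

It is at least its mean with conditional probability at least $1/2$. Averaging over the prior, some $\theta^\star$ has $\mathbb P[\mathcal G,\ \mathrm{Reg}\ge c_1\alpha^2np]\ge1/4$.

Finally, $\alpha^2np$ equals $c_0^2\min\{np,T/p\}$ in (b) and $c_0^2np$ in (c). □

## A.7 PROOF OF PROPOSITION 3

*Proof.* Let $\phi(x,u)=u$, fix a unit vector $a\in\mathbb R^p$, and let $\theta^\star=4\sqrt p\,a^\top$. The first $p$ inputs are the coordinate vectors. The controller then forms $\omega=(x_1,\dots,x_p)^\top-4\sqrt p\,a$, which is a standard Gaussian vector. Let $a'$ be the normalized component of $\omega$ orthogonal to $a$. The last input is $f=(a+a')/\sqrt2$.

Then $V=I+ff^\top$ and $M^\top=\sqrt p\,(a'+o_{\mathbb P}(1))$. All the relevant vectors lie in the plane with orthonormal basis $f$, $(a-a')/\sqrt2$. In this basis $V=\operatorname{diag}(2,1)$. In units of $\sqrt{p/2}$,

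$$E=(1/2,\,-1)+o_{\mathbb P}(1),\qquad \bar\theta=(9/2,\,3)+o_{\mathbb P}(1).$$

Since $n=1$, the robust LSE is ridge with $\lambda=T\epsilon$. Put $y=\lambda/(1+\lambda)\in(0,1)$ and $J=\operatorname{diag}(1/(2-y),1)$. The ridge error is $E-y\bar\theta J$. For either $H$, its excess loss divided by $y$ is

$$-2\langle E,\bar\theta J\rangle_H+y\|\bar\theta J\|_H^2\ge6-\frac9{2-y}+9y-o_{\mathbb P}(1)\ge\frac32-o_{\mathbb P}(1),$$

uniformly in $y$. Here we used $1/(2-y)\le(1+y)/2$.

In the original units, $\|E\|_V^2=(3/4+o_{\mathbb P}(1))p$ and $\beta=o_{\mathbb P}(p)$. With probability tending to one, $\|S\|_{H^{-1}}^2$ and $\|E\|_H^2$ are at most $Cp$. Theorem 1(a) gives the last claim. □

## A.8 PROOF OF PROPOSITION 4

*Proof.* We use the method of Blyth (1951). Let $f_R$ be a compactly supported Lipschitz function that equals $1$ on the unit ball and satisfies $|\nabla f_R|\le1/R$. Use $f_R^2$ as a finite prior density.

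As a function of $\theta$, the likelihood $L_\theta$ is proportional to $e^{-V|\theta-\bar\theta|^2/2}$. The Bayes rule is the posterior mean. By integration by parts, it differs from $\bar\theta$ by

$$V^{-1}\int2f_R\nabla f_R\,L_\theta\,d\theta\Big/\int f_R^2L_\theta\,d\theta .$$

We have $H\le V$, $V\ge(1+|x_1|^n)^2$ and $x_1=\theta+w_0$. By Cauchy–Schwarz, the integrated risk of the LSE exceeds the Bayes risk by at most

$$4\int|\nabla f_R|^2\,\mathbb E_\theta[HV^{-2}]\,d\theta\le\frac4{R^2}\int_{\mathbb R^n}\frac{dx}{(1+|x|^n)^2}.$$

This tends to zero as $R\to\infty$.

Suppose some estimator had strictly lower risk everywhere. The integral of its risk reduction over the unit ball would be a positive lower bound on this excess for every $R$, which is a contradiction. □
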